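# Length of post-selection confidence intervals, compared sample by sample

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the same data are used to choose a regression model and to estimate its coefficients, valid confidence intervals can be obtained by conditioning on the outcome of the selection. One then has to decide how much of this outcome to condition on. For the lasso with a fixed tuning parameter and Gaussian errors of known variance, Lee et al. (2016) offer two choices: the selected model alone, or the model together with the signs of the selected coefficients. The first is harder to compute and is believed to give shorter intervals. This belief is supported by simulations (Lee et al., 2016; Le Duy and Takeuchi, 2021) and by the fact that conditioning reduces Fisher information on average (Fithian et al., 2017).

Kivaranovic (2017) compared the two intervals through their expected lengths, and ended with the suggestion that a larger conditioning set gives narrower intervals on average. Expected length is infinite if one conditions on the signs. The finiteness result given there for the other interval uses truncation sets from which the constraints on the unselected variables have been dropped. With these constraints included, Kivaranovic and Leeb (2021) found that this interval, too, typically has infinite expected length in their simulations. So expectations often cannot rank the two. Kivaranovic (2017) also records an observation that points in the opposite direction: next to a gap of the truncation set, the conditional interval can be shorter than the interval that does not condition at all.

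This leads to the following question. *For which pairs of conditioning events is one interval shorter than the other for every data set?* The answer cannot come from an inclusion of intervals, because the two intervals may be disjoint.

Some inequalities of this kind are known. Kivaranovic and Leeb (2024) proved that, after Gaussian randomization, the conditional interval is always shorter than the corresponding sample-splitting interval. For truncation to a half-line, the preprint *Adapting to effective multiplicity in the winner's curse problem* (2026) shows that the length decreases as the truncation point moves away from the observation. Chen (2011) compares variances, rather than confidence intervals, under truncation to nested intervals. To our knowledge, no such inequality was available for the two lasso intervals, where the larger truncation set can have many components. Our main tool is the relative log-concavity order of Whitt (1985), together with a sign-change argument in the tradition of Karlin and Novikoff (1963). These are usually applied to distributions with equal means. We match a quantile instead, which turns them into a statement about confidence bounds.

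The paper is organized as follows. Section 2 treats a single normal observation with known variance. We show that further conditioning on an interval, or more generally further selection with a log-concave probability, never shortens the confidence interval, whatever has been conditioned on before. Among finite unions of intervals, only intervals have this property. We also extend the bound of Kivaranovic and Leeb (2024) to a class of non-Gaussian noise distributions, and we sharpen a bound of Kivaranovic and Leeb (2021). Section 3 turns to the lasso in the setting of Lee et al. (2016). We prove that **the interval conditional on the model is never longer than the interval conditional on the model and the signs**. This holds for every design in general position, every response and every confidence level. We then determine all pairs of nested sets of signs for which such an inequality holds. For each remaining pair, there are designs on which conditioning on *more* signs shortens the interval by an arbitrarily large factor with positive probability. Section 4 concludes.

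## 2 Length of confidence intervals for the mean in the weighted normal case

### 2.1 The weighted normal distribution

Let $\phi$ and $\Phi$ be the standard normal p.d.f. and c.d.f. Let $\phi_\theta$ be the p.d.f. of $N(\theta,\sigma^2)$, where $\sigma>0$ is known. A *weight* is a Borel function $w:\mathbb R\to[0,\infty)$ with $0<\int w\phi_\theta<\infty$ for all $\theta$. Set

$$f^w_\theta(u)=\frac{w(u)\phi_\theta(u)}{\int w\phi_\theta},\qquad F^w_\theta(x)=\int_{-\infty}^x f^w_\theta(u)\,du. \tag{2.1}$$

If $w\le1$, this is the law of a normal observation $X$ given that it is reported, when it is reported with probability $w(X)$. For $w=\mathbb 1_S$ it is the truncated normal distribution, and we write $S$ in place of $w$. A *truncation set* is a non-empty finite union of open intervals with disjoint closures.

We call $x$ *regular* for $w$ if $0<F^w_\theta(x)<1$. This does not depend on $\theta$, and the regular points form an open interval of probability one. For regular $x$ and $X\sim f^w_\theta$, define

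$$\Lambda_w(\theta;x)=\log\frac{1-F^w_\theta(x)}{F^w_\theta(x)},\qquad D_w(\theta;x)=\mathbb E(X\mid X>x)-\mathbb E(X\mid X<x).$$

**Lemma 2.1.** *For regular $x$, the map $\theta\mapsto\Lambda_w(\theta;x)$ is a smooth bijection of $\mathbb R$ with derivative $D_w(\theta;x)/\sigma^2>0$.*

*Proof.* After cancelling common factors,

$$\Lambda_w(\theta;x)=\log\int_x^\infty e^{\theta(u-x)/\sigma^2}w(u)\phi_0(u)\,du-\log\int_{-\infty}^x e^{\theta(u-x)/\sigma^2}w(u)\phi_0(u)\,du .$$

Both integrals are finite for all $\theta$, so they may be differentiated under the integral sign. This gives the derivative. As $\theta\to+\infty$, the first integral tends to $\infty$ and the second to $0$. As $\theta\to-\infty$, the roles are reversed. $\square$

For each $q\in(0,1)$, the equation $F^w_\theta(x)=q$ therefore has a unique solution $\theta=B_{w,q}(x)$. It is continuous in $x$, because $F^w_\theta(x)$ is jointly continuous and strictly decreasing in $\theta$.

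Throughout, fix $0<q_1<q_2<1$. The confidence interval $[B_{w,q_2}(X),B_{w,q_1}(X)]$ covers $\theta$ with probability $q_2-q_1$. The equal-tailed interval has $q_1=\alpha/2$ and $q_2=1-\alpha/2$. We write

$$\ell_w(x)=B_{w,q_1}(x)-B_{w,q_2}(x)$$

for the length, and $\ell_0=\sigma(\Phi^{-1}(q_2)-\Phi^{-1}(q_1))$ for the length of the standard interval. Differentiating the identity $\Lambda_w(B_{w,q}(x);x)=\log((1-q)/q)$ with respect to $q$ yields

$$\ell_w(x)=\sigma^2\int_{q_1}^{q_2}\frac{dq}{q(1-q)\,D_w(B_{w,q}(x);x)}. \tag{2.2}$$

### 2.2 Length under log-concave conditioning

A function $v:\mathbb R\to[0,\infty)$ is log-concave if $\log v$, with values in $[-\infty,\infty)$, is concave. Indicators of intervals are examples.

At a common value of $\theta$, conditioning can move $D_w$ in either direction. Formula (2.2), however, asks for a comparison at two different values of $\theta$, namely those that make $x$ the same quantile. At these values the comparison always goes one way.

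**Lemma 2.2.** *Let $w_0$ and $w_1=vw_0$ be weights, where $v$ is log-concave. Let $x$ be regular for $w_1$, and hence for $w_0$. If $F^{w_0}_{\theta_0}(x)=F^{w_1}_{\theta_1}(x)$, then*

$$D_{w_1}(\theta_1;x)\le D_{w_0}(\theta_0;x),$$

*with equality only if $f^{w_1}_{\theta_1}=f^{w_0}_{\theta_0}$ almost everywhere.*

The proof is given in Section 2.5. Nothing is assumed about the shape of $w_0$.

**Theorem 2.3.** *Let $w_0$ and $w_1=vw_0$ be weights, where $v$ is log-concave. Then, for every $x$ that is regular for $w_1$,*

$$\ell_{w_1}(x)\ge \ell_{w_0}(x). \tag{2.3}$$

*Equality holds if and only if $w_1(u)=Ce^{\delta u}w_0(u)$ almost everywhere, for some $C>0$ and $\delta\in\mathbb R$.*

*Proof.* Apply Lemma 2.2 with $\theta_i=B_{w_i,q}(x)$. For every $q$, the integrand in (2.2) is then at least as large for $w_1$ as for $w_0$. This proves (2.3).

If the lengths are equal, the integrands agree at some $q$. By Lemma 2.2, $w_1\phi_{\theta_1}$ is then proportional to $w_0\phi_{\theta_0}$, which is the stated relation. Conversely, this relation gives $f^{w_1}_\theta=f^{w_0}_{\theta+\delta\sigma^2}$, so the two confidence intervals are translates of each other. $\square$

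Since weights may be unbounded, the theorem covers every natural exponential family that has Lebesgue densities and parameter space $\mathbb R$. We mainly need the case $v=\mathbb 1_I$.

**Corollary 2.4.** *Let $T$ be a Borel set, let $I$ be an interval, and let $S=T\cap I$ have positive measure. Then $\ell_S(x)\ge\ell_T(x)$ for every $x$ that is regular for $S$. Equality holds if and only if $T\setminus S$ is a null set. In particular, this applies whenever $S$ is an interval contained in $T$.*

**Example 2.5.** Let $S=(1,\infty)$ and $T=(-\infty,-1)\cup(1,\infty)$, and let $x\searrow1$. By Lemma 2.6 of Kivaranovic (2017), both endpoints of the confidence interval for $S$ tend to $-\infty$, and its length diverges. The endpoints for $T$ have finite limits, because $1$ is regular for $T$. Thus the two confidence intervals can be disjoint, and the ratio of their lengths is unbounded.

### 2.3 Length under other conditioning

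The assumptions of Section 2.2 cannot be relaxed, even for the single pair $(q_1,q_2)$ that we have fixed.

**Theorem 2.6.**

*(i) Let $S$ be a truncation set. The inequality $\ell_S(x)\ge\ell_T(x)$ holds for all truncation sets $T\supseteq S$ and all $x\in S$ if and only if $S$ is an interval.*

*(ii) Let $v$ be positive and twice continuously differentiable. The inequality $\ell_{v\mathbb 1_T}(x)\ge\ell_T(x)$ holds for all bounded open intervals $T$ and all $x\in T$ if and only if $v$ is log-concave.*

The proof is given in Section 2.6. The next lemma quantifies the short intervals next to a gap, which were noted by Kivaranovic (2017) and by Dzemski et al. (2025).

**Lemma 2.7.** *Let $S$ be a truncation set, and let $[x-g,x]$ be a bounded component of $\mathbb R\setminus S$. Then*

$$\lim_{\sigma\to0}\frac{\ell_S(x)}{\sigma^2}=\frac1g\log\frac{q_2(1-q_1)}{q_1(1-q_2)}. \tag{2.4}$$

The proof is given in Section 2.7. For small $\sigma$, widening the gap next to the observation therefore *shortens* the interval, although the conditioning set becomes smaller.

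### 2.4 Bounds on the length

Explicit bounds follow by comparing $w$ with a Gaussian weight.

**Corollary 2.8.** *Let $\kappa\ge0$, and let $x$ be regular for the weight $w$.*

*(i) If $w(u)e^{\kappa u^2/2}$ is log-concave, then $\ell_w(x)\ge\ell_0\sqrt{1+\kappa\sigma^2}$.*

*(ii) If $w(u)e^{\kappa u^2/2}$ is positive and log-convex, then $\ell_w(x)\le\ell_0\sqrt{1+\kappa\sigma^2}$.*

*Proof.* For $w_\kappa(u)=e^{-\kappa u^2/2}$, the law (2.1) is normal with mean $\theta/(1+\kappa\sigma^2)$ and variance $\sigma^2/(1+\kappa\sigma^2)$. Hence $\ell_{w_\kappa}\equiv\ell_0\sqrt{1+\kappa\sigma^2}$. In (i), $w/w_\kappa$ is log-concave, and in (ii), $w_\kappa/w$ is. Apply Theorem 2.3. $\square$

Suppose that $X$ is reported when $X+U\in T$. Here $T$ has positive measure, and the noise $U$ is independent of $X$ with density $g$. Then $w(u)=\int_Tg(t-u)\,dt$.

If $T$ is an interval and $g$ is log-concave, then $w$ is log-concave (Prékopa, 1973). Hence $\ell_w\ge\ell_0$. For Gaussian noise, Kivaranovic and Leeb (2024) observed this numerically.

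Now let $T$ be arbitrary, and suppose that $g(u)e^{\kappa u^2/2}$ is positive and log-convex. Then $u\mapsto g(t-u)e^{\kappa u^2/2}$ is log-convex for each $t$. By Hölder's inequality, so is its integral over $T$, and (ii) applies. For $U\sim N(0,\tau^2)$ we can take $\kappa=1/\tau^2$, which recovers the bound in Theorem 1 of Kivaranovic and Leeb (2024). For logistic noise with scale $\tau$ we have $(\log g)''=-2g/\tau\ge-1/(2\tau^2)$. We obtain $\ell_w\le\ell_0\sqrt{1+\sigma^2/(2\tau^2)}$ for every $T$.

Without randomization, the cost of conditioning is at most half of the measure that has been excluded.

**Theorem 2.9.** *Let $q_1<1/2<q_2$, and let $S$ be a Borel set whose complement has Lebesgue measure $m<\infty$. Then*

$$\ell_S(x)\le\ell_0+\frac m2\qquad\text{for all }x\in\mathbb R. \tag{2.5}$$

*The factor $1/2$ cannot be lowered, even if $\ell_0$ is replaced by a larger constant.*

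The proof is given in Section 2.8. For equal tails, Proposition 1 of Kivaranovic and Leeb (2021) gives the bound $\ell_0+\operatorname{diam}(\mathbb R\setminus S)$. Inequality (2.5) reduces the second term by a factor of at least two. That proposition also contains a bound in terms of $\inf_\theta\int_S\phi_\theta$, which can be better than (2.5) when the gaps are small and far apart.

### 2.5 Proof of Lemma 2.2

Write $f_i$ and $F_i$ for $f^{w_i}_{\theta_i}$ and $F^{w_i}_{\theta_i}$, and let $q=F_0(x)=F_1(x)\in(0,1)$. We have $f_1=\rho f_0$, where

$$\rho(u)=C\,v(u)\,e^{(\theta_1-\theta_0)u/\sigma^2}$$

for some $C>0$. The function $\rho$ is log-concave, so $I=\{u:\rho(u)\ge1\}$ is an interval.

The densities $f_0$ and $\rho f_0$ give the same positive mass to $(x,\infty)$. Hence $I$ meets $(x,\infty)$. For the same reason, $I$ meets $(-\infty,x)$. It follows that $x\in I$.

Let $a>x$. If $a\in I$, then $\rho\ge1$ on $[x,a]$, so $F_1(a)-q\ge F_0(a)-q$. If $a\notin I$, then $\rho<1$ on $[a,\infty)$, so $1-F_1(a)\le1-F_0(a)$. The same reasoning applies to the left of $x$. Altogether,

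$$F_1\ge F_0\ \text{ on }(x,\infty),\qquad F_1\le F_0\ \text{ on }(-\infty,x). \tag{2.6}$$

The inequality of the lemma now follows from

$$D_{w_i}(\theta_i;x)=\frac1{1-q}\int_x^\infty(1-F_i(a))\,da+\frac1q\int_{-\infty}^xF_i(a)\,da .$$

If equality holds, then (2.6) and continuity force $F_1=F_0$. $\square$

### 2.6 Proof of Theorem 2.6

The "if" statements follow from Section 2.2.

Proof of Part (i): Suppose that $S$ is not an interval. Let $[b,a]$ be a bounded component of its complement, with midpoint $c$. For $0<\epsilon<a-b$, set $T_\epsilon=S\cup(c-\epsilon/2,c+\epsilon/2)$. Define

$$A(\theta)=\int_{S\cap(-\infty,b)}\phi_\theta,\qquad C(\theta)=\int_{S\cap(a,\infty)}\phi_\theta,\qquad h(\theta,\epsilon)=\int_{c-\epsilon/2}^{c+\epsilon/2}\phi_\theta .$$

The added piece lies to the left of $a$ and to the right of $b$. Therefore

$$\Lambda_{T_\epsilon}(\theta;a)=\log\frac{C}{A+h},\qquad\Lambda_{T_\epsilon}(\theta;b)=\log\frac{C+h}{A}.$$

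Both expressions are smooth in $(\theta,\epsilon)$ near $\epsilon=0$, where they reduce to $\Lambda(\theta)=\log(C/A)$. For $i=1,2$, let

$$\theta_i=B_{S,q_i}(a)=B_{S,q_i}(b),\qquad k_i=\frac{\phi_{\theta_i}(c)}{(A(\theta_i)+C(\theta_i))\,\Lambda'(\theta_i)}>0 .$$

At $\theta_i$ we have $A/(A+C)=q_i$. The implicit function theorem gives, at $\epsilon=0$,

$$\frac{d}{d\epsilon}\ell_{T_\epsilon}(a)=\frac{k_1}{q_1}-\frac{k_2}{q_2},\qquad\frac{d}{d\epsilon}\ell_{T_\epsilon}(b)=\frac{k_2}{1-q_2}-\frac{k_1}{1-q_1}.$$

The first derivative is positive if $k_1\ge k_2$, and the second is positive if $k_1\le k_2$. So for small $\epsilon$ we have $\ell_{T_\epsilon}>\ell_S$ at $a$ or at $b$. By continuity, this also holds at nearby points of $S$.

Proof of Part (ii): If $v$ is not log-concave, then $(\log v)''>0$ on some bounded open interval $T$. The function $\mathbb 1_T/v$ is log-concave, and it is not log-affine on $T$. Theorem 2.3 with $w_0=v\mathbb 1_T$ and $w_1=\mathbb 1_T$ gives $\ell_T(x)>\ell_{v\mathbb 1_T}(x)$ for all $x\in T$. $\square$

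### 2.7 Proof of Lemma 2.7

Fix $r\in\mathbb R$ and set $\theta=x-g/2+\sigma^2r$. The substitution $u=x+\sigma^2t$ gives

$$\int_{S\cap(x,\infty)}\phi_\theta=\sigma^2\phi_\theta(x)\int_0^\infty\mathbb 1_S(x+\sigma^2t)\,e^{-t(g/2-\sigma^2r)-\sigma^2t^2/2}\,dt .$$

The set $S$ contains an interval with left endpoint $x$. By dominated convergence, the last integral tends to $2/g$ as $\sigma\to0$. In the same way,

$$\int_{S\cap(-\infty,x)}\phi_\theta=\sigma^2\phi_\theta(x-g)\,(2/g+o(1)).$$

Since $\phi_\theta(x)/\phi_\theta(x-g)=e^{gr}$, we get $\Lambda_S(\theta;x)\to gr$. This holds for every $r$, and $\Lambda_S$ is increasing in $\theta$. Hence

$$B_{S,q}(x)=x-\frac g2+\frac{\sigma^2}{g}\log\frac{1-q}{q}+o(\sigma^2),$$

and (2.4) follows. $\square$

### 2.8 Proof of Theorem 2.9

After a translation and a change of scale, we may assume that $x=0$ and $\sigma=1$. Let $m_+$ and $m_-$ be the measures of $(0,\infty)\setminus S$ and $(-\infty,0)\setminus S$. Set $z=\Phi^{-1}(1-q_1)>0$ and $\theta=z+m_+/2$.

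A set of measure $m_+$ has $N(\theta,1)$-probability at most $1-2\Phi(-m_+/2)$. Therefore

$$\int_{S\cap(-\infty,0)}\phi_\theta\le\Phi(-\theta),\qquad\int_{S\cap(0,\infty)}\phi_\theta\ge2\Phi(-m_+/2)-\Phi(-\theta)>0 .$$

Log-concavity of $\Phi$ gives $\Phi(-z-t)\Phi(0)\le\Phi(-z)\Phi(-t)$ for all $t\ge0$. It follows that

$$F^S_\theta(0)\le\frac{\Phi(-z-m_+/2)}{2\Phi(-m_+/2)}\le\Phi(-z)=q_1 .$$

Thus $B_{S,q_1}(0)\le\Phi^{-1}(1-q_1)+m_+/2$. By reflection, $B_{S,q_2}(0)\ge-\Phi^{-1}(q_2)-m_-/2$. Subtracting proves (2.5).

For sharpness, take $S=(-\infty,-g)\cup(-g^{-2},g^{-2})\cup(g,\infty)$ with $g>1$, so that $m<2g$. Fix $a\in(0,1/2)$, set $\theta=\pm ag$, and let $g\to\infty$. The middle component has probability at least $2g^{-2}\phi(ag+1)$. The outer components have probability at most $2\Phi(-(1-a)g)$, which is negligible in comparison. On the middle component, $\phi_\theta(u)/\phi_\theta(0)\to1$ uniformly. Hence $F^S_{\pm ag}(0)\to1/2$.

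For large $g$, the confidence interval at $x=0$ therefore contains both $-ag$ and $ag$. So $\ell_S(0)\ge2ag>am$, while $m\to\infty$. $\square$

## 3 Conditioning on the signs of the lasso

### 3.1 The framework

Let $Y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. Let $W=(w_1,\dots,w_p)$ be a fixed $n\times p$ matrix with columns in general position. For fixed $\lambda>0$, the lasso estimator $\hat\beta(y)$ minimizes

$$\tfrac12\|y-W\beta\|_2^2+\lambda\|\beta\|_1 .$$

Write $\hat M(y)$ for its support and $\hat s(y)$ for the signs of its non-zero entries. General position ensures that $\hat\beta(y)$ is unique and that $W_{\hat M(y)}$ has full column rank (Tibshirani, 2013). We index vectors in $\mathbb R^M$ by the elements of $M$.

Fix $y$ with $M=\hat M(y)\ne\emptyset$, and fix $j\in M$. The target is the $j$th coefficient of the selected model,

$$\beta^M_j=\eta'\mu,\qquad\eta=W_M(W_M'W_M)^{-1}e_j .$$

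Conditioning on the part of $Y$ orthogonal to $\eta$ confines the response to the line

$$y(t)=y+(t-\eta'y)\,\eta/\|\eta\|_2^2,\qquad t\in\mathbb R, \tag{3.1}$$

on which $\eta'y(t)=t$. For $s\in\{-1,1\}^M$ and $J\subseteq M$, define

$$I_s(y)=\{t:\hat M(y(t))=M,\ \hat s(y(t))=s\},\qquad S_J(y)=\bigcup_{s:\,s_J=\hat s_J(y)}I_s(y).$$

Given the line, the model and the signs in $J$, the statistic $\eta'Y$ has the $N(\beta_j^M,\sigma^2\|\eta\|_2^2)$ distribution truncated to $S_J$ (Lee et al., 2016). The construction of Section 2.1, with variance $\sigma^2\|\eta\|_2^2$, thus gives an interval with coverage probability $q_2-q_1$, conditional on the model and the signs in $J$. We denote its length by

$$\mathcal L_J(y)=\ell_{S_J(y)}(\eta'y).$$

The two intervals of Lee et al. (2016) correspond to $J=\emptyset$ and $J=M$. The sets used by Kivaranovic (2017), which omit the constraints on the unselected variables, are obtained by replacing $W$ with $W_M$. They are therefore covered as well.

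### 3.2 Characterization of the truncation sets

**Lemma 3.1.** *Each $I_s(y)$ is an open interval, possibly empty. Moreover, there are intervals $H$ and $K$ such that, for every $J\subseteq M$,*

$$S_{J\cup\{j\}}(y)=S_J(y)\cap H,\qquad S_{J\cup(M\setminus\{j\})}(y)=S_J(y)\cap K. \tag{3.2}$$

*Proof.* Set $\gamma^s(t)=(W_M'W_M)^{-1}(W_M'y(t)-\lambda s)$. By the Karush-Kuhn-Tucker (KKT) conditions, $t\in I_s(y)$ if and only if

$$s_i\gamma^s_i(t)>0\ \text{ for all }i\in M,\qquad|w_k'(y(t)-W_M\gamma^s(t))|\le\lambda\ \text{ for all }k\notin M. \tag{3.3}$$

The first group consists of strict affine inequalities in $t$. The second group does not involve $t$, because $\eta$ lies in the column space of $W_M$. This proves the first claim.

Let $\gamma(t)$ be the lasso estimator for the response $y(t)$ and the design $W_M$. For $t\in S_\emptyset(y)$ it coincides with $\hat\beta_M(y(t))$. Since $W_M'\eta=e_j$, the vector $\gamma(t)$ is the unique minimizer of

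$$G(\gamma)-t\gamma_j/\|\eta\|_2^2,\qquad\text{where }\ G(\gamma)=\tfrac12\|y(0)-W_M\gamma\|_2^2+\lambda\|\gamma\|_1 .$$

Adding the optimality inequalities at $t$ and $t'$ gives $(t'-t)(\gamma_j(t')-\gamma_j(t))\ge0$. So $\gamma_j$ is non-decreasing, and

$$H=\{t:\operatorname{sign}\gamma_j(t)=\hat s_j(y)\}$$

is an interval. It satisfies the first identity in (3.2).

If $M=\{j\}$, take $K=\mathbb R$. Otherwise, put $M_-=M\setminus\{j\}$. Once $\gamma_j=b$ is fixed, the remaining coordinates minimize $G$, which does not involve $t$. Hence $\gamma_{M_-}(t)=\Gamma(\gamma_j(t))$, where $\Gamma(b)$ is the lasso estimator for the response $y(0)-bw_j$ and the design $W_{M_-}$.

By the KKT conditions again, the relation $\operatorname{sign}\Gamma(b)=\hat s_{M_-}(y)$ is a system of affine inequalities in $b$. It therefore defines an interval. Let $K$ be the preimage of this interval under the monotone function $\gamma_j$. Then $K$ is an interval, and it satisfies the second identity in (3.2). $\square$

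In particular, $\eta'y$ lies in the open set $S_J(y)$ and is regular for it. So $\mathcal L_J(y)$ is defined for every $y$ with $\hat M(y)\neq\emptyset$.

### 3.3 Comparison of the confidence intervals

For $J\subseteq J'\subseteq M$, consider the condition

$$J'\setminus\{j\}=J\setminus\{j\}\qquad\text{or}\qquad J'\setminus\{j\}=M\setminus\{j\}. \tag{3.4}$$

It says that the passage from $J$ to $J'$ adds either none or all of the missing signs of the variables other than the target.

**Theorem 3.2.** *In the framework of Section 3.1, let $y$ be any response with $M=\hat M(y)\ne\emptyset$, and let $j\in M$. If $J\subseteq J'\subseteq M$ satisfy (3.4), then*

$$\mathcal L_J(y)\le\mathcal L_{J'}(y),$$

*with equality if and only if $S_J(y)=S_{J'}(y)$. In particular,*

$$\mathcal L_\emptyset(y)\le\mathcal L_{\{j\}}(y)\le\mathcal L_M(y),$$

*and $\mathcal L_\emptyset(y)<\mathcal L_M(y)$ as soon as the model $M$ occurs with a second sign vector on the line (3.1).*

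*Proof.* Under (3.4), the set $J'$ is one of $J$, $J\cup\{j\}$, $J\cup(M\setminus\{j\})$ and $M$. By Lemma 3.1, $S_{J'}(y)$ is accordingly the intersection of $S_J(y)$ with $\mathbb R$, $H$, $K$ or $H\cap K$. Each of these is an interval, so Corollary 2.4 applies. The difference $S_J(y)\setminus S_{J'}(y)$ is a union of open intervals $I_s(y)$. It is therefore a null set only if it is empty. $\square$

Thus the two procedures of Lee et al. (2016) either return the same interval, or the one that ignores the signs returns a strictly shorter one. All quantiles of the two lengths are consequently ordered under every $\mu$, also when both expectations are infinite.

Condition (3.4) is necessary, and no multiplicative constant can make up for its failure.

**Theorem 3.3.** *Let $M=\{1,\dots,p\}$ and $j\in M$, and suppose that $J\subseteq J'\subseteq M$ do not satisfy (3.4). Let $\lambda=1$. For every $R>0$ there are an invertible $p\times p$ matrix $W$, a value $\sigma>0$, and a non-empty open set of responses $y$ on which*

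$$\hat M(y)=M\qquad\text{and}\qquad\mathcal L_J(y)>R\,\mathcal L_{J'}(y).$$

*This set has positive probability under every $\mu$.*

*Proof.* Since (3.4) fails, there is an index other than $j$ outside $J'$, and an index other than $j$ in $J'\setminus J$. Relabel the variables so that

$$j=1,\qquad2\notin J',\qquad3\in J'\setminus J .$$

We construct a design in which the third coefficient changes sign repeatedly along the line (3.1). As in the lasso paths of Mairal and Yu (2012), this is done with columns on different scales.

First let $p=3$. For $N\ge2$, set

$$W=\begin{pmatrix}-2&1&N\\1&0&1\\1&0&0\end{pmatrix},\qquad y(t)=\begin{pmatrix}-2(N+1)\\N+1\\t\end{pmatrix}.$$

Here $\eta=(0,0,1)'$, so $y(t)$ is a line of the form (3.1). The KKT equation $W'(y(t)-W\beta)=s$ has the solution

$$\beta_1=d+N+1,\qquad\beta_2=(N+2)d-(N^2+1)s_2+Ns_3,\qquad\beta_3=-d+Ns_2-s_3,$$

where $d$ is defined by

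$$t=d+N+1+s_1+(N+2)s_2-s_3 .$$

Put $\tau=(N^2-N+1)/(N+2)$, and note that $0<\tau<N-1$. For each of the four values of $(s_2,s_3)$, the conditions $s_2\beta_2>0$ and $s_3\beta_3>0$ determine a range of $d$. On this range $\beta_1$ has constant sign, which determines $s_1$. So exactly four of the intervals $I_s$ are non-empty:

| $s$ | range of $d$ | $I_s$ |
|---|---|---|
| $(-,-,+)$ | $(-\infty,\,-N-1)$ | $(-\infty,\,-N-4)$ |
| $(+,-,-)$ | $(1-N,\,-\tau)$ | $(2-N,\,1-\tau)$ |
| $(+,+,+)$ | $(\tau,\,N-1)$ | $(2N+3+\tau,\,3N+2)$ |
| $(+,+,-)$ | $(N+1,\,\infty)$ | $(3N+6,\,\infty)$ |

For $p>3$, extend $W$ by an identity block and give the new coordinates of $y(t)$ the value $2$. The new coefficients then equal $1$ for all $t$, and the intervals in the table do not change.

Let the observed response be $y(t)$ with $t>x_0=3N+6$. Then $S_J$ consists of the last three intervals in the table, together with the first one if $1\notin J$. The set $S_{J'}$ consists of the second and the fourth, whether or not $1\in J'$. The gap immediately to the left of $x_0$ has length $4$ in $S_J$ and length $3N+5+\tau$ in $S_{J'}$. By Lemma 2.7,

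$$\lim_{\sigma\to0}\frac{\ell_{S_J}(x_0)}{\ell_{S_{J'}}(x_0)}=\frac{3N+5+\tau}{4}.$$

Choose $N$ so that the right-hand side exceeds $R$. Then choose $\sigma$ so that the ratio exceeds $R$. By continuity in $x$, there is $t^*>x_0$ such that $y^*=y(t^*)$ satisfies $\mathcal L_J(y^*)>R\,\mathcal L_{J'}(y^*)$.

It remains to pass to a neighbourhood of $y^*$. The inequalities in (3.3) are strict and there are no unselected variables, so $\hat M$ and $\hat s$ are constant near $y^*$. On the line through $y^*$, each $\gamma^s_i(t)$ is an affine function of $t$ that does not vanish identically. Hence $\mathbb 1_{I_s(y)}(t)\to\mathbb 1_{I_s(y^*)}(t)$ as $y\to y^*$, for all but finitely many $t$.

By dominated convergence, $F^{S_J(y)}_\theta(\eta'y)\to F^{S_J(y^*)}_\theta(t^*)$ for each $\theta$, and likewise for $J'$. Strict monotonicity in $\theta$ then gives convergence of the confidence bounds. So $\mathcal L_J$ and $\mathcal L_{J'}$ are continuous at $y^*$, and the strict inequality holds on a neighbourhood of $y^*$. $\square$

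### 3.4 Other selection procedures

The comparison with the fully conditioned interval uses only convexity. For $\eta\ne0$ and a Borel set $E\subseteq\mathbb R^n$, let $\mathcal L^E(y)$ be the length of the interval for $\eta'\mu$ that is based on the set $\{t:y(t)\in E\}$, with $y(t)$ as in (3.1).

**Corollary 3.4.** *For all Borel sets $E,C\subseteq\mathbb R^n$ with $C$ convex,*

$$\mathcal L^{E\cap C}(y)\ge\mathcal L^E(y)\qquad\text{for almost every }y\in E\cap C .$$

*Proof.* The set $\{t:y(t)\in C\}$ is an interval. By Fubini's theorem, $\eta'y$ is regular for $\{t:y(t)\in E\cap C\}$ for almost every $y\in E\cap C$. Apply Corollary 2.4. $\square$

For a given contrast, an interval that conditions on a single polyhedron is therefore almost surely at least as long as the interval from any larger event. This includes the standard interval. It also covers forward stepwise and least angle regression, where Tibshirani et al. (2016) condition on additional features of the path in order to obtain a polyhedron.

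## 4 Conclusion

Conditioning on less shortens a post-selection confidence interval in every sample when the smaller event is cut out of the larger one by a convex set. In particular, removing the conditioning on the lasso signs can never lengthen the interval of Lee et al. (2016), and it shortens the interval whenever it changes the truncation set. Without convexity the order can be reversed by an arbitrary factor. For the lasso, this happens exactly when one adds some, but not all, of the missing signs of the other variables.

These results concern length, not location, and they do not order $p$-values. They assume a known variance and intervals with fixed tail probabilities, so uniformly most accurate unbiased intervals are not covered. The designs in Theorem 3.3 have columns of unequal norms, and we have not classified the possible comparisons for standardized designs.

## References

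*Adapting to effective multiplicity in the winner's curse problem* (2026). arXiv:2612.38403.

Chen, J. (2011). A partial order on uncertainty and information. arXiv:1108.1505.

Dzemski, A., Okui, R. and Wang, W. (2025). Location characteristics of conditional selective confidence intervals via polyhedral methods. arXiv:2502.20917.

Fithian, W., Sun, D. and Taylor, J. (2017). Optimal inference after model selection. arXiv:1410.2597.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* **13**, 1251–1279.

Kivaranovic, D. (2017). *Conditional expected length of post-selection confidence intervals.* Master's thesis, University of Vienna.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116**, 845–857. Numbering as in arXiv:1803.01665.

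Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electronic Journal of Statistics* **18**, 1677–1701. Numbering as in arXiv:2007.12448.

Le Duy, V. N. and Takeuchi, I. (2021). Parametric programming approach for more powerful and general lasso selective inference. arXiv:2004.09749.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* **44**, 907–927.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning.*

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* **7**, 1456–1490.

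Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *Journal of the American Statistical Association* **111**, 600–620.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* **22**, 619–633.

## Appendix A Abstract

We ask when conditioning on less shortens a post-selection confidence interval for every data set. The setting is a Gaussian model with known variance, and the intervals invert the conditional distribution function at fixed tail probabilities. We prove that additional conditioning on a convex set, or additional selection with a log-concave probability, never shortens the interval, whatever has been conditioned on before. Among finite unions of intervals on the real line, only intervals have this property. For the lasso with a fixed tuning parameter and a design in general position, it follows that the interval of Lee et al. (2016) conditional on the model is never longer than their interval conditional on the model and the signs. We determine all nested sets of signs for which such an inequality holds for every design. In all other cases, there are designs on which conditioning on more signs shortens the interval by an arbitrarily large factor with positive probability.
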